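# When Do Warm Starts Help in Episodic Bayesian Risk Policy Optimization? A Trichotomy for Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic Bayesian risk policy optimization, new data change the objective in every episode, and policy gradient resumes from the previous policy. We determine the worst-case total number of updates needed to keep the policy $\epsilon$-stationary through $N$ episodes. The result covers every law-invariant coherent risk measure dominated by a multiple of an $L_p$ norm, $p<\infty$. Let $K=L\Delta/\epsilon^2$ be the cost of one episode solved from scratch, where $L$ is the smoothness constant and $\Delta$ the range of the loss. There are exactly three regimes. If the risk measure is concave under mixing of distributions, all episodes together cost $\Theta(K)$. If it is quasi-concave but not concave, they cost $\Theta(KN)$ for exponentially many episodes, and the total saturates at $e^{\Theta(K)}$. Otherwise they cost $\Theta(KN)$ for every $N$. CVaR, expectiles and mean-semideviation fall in the three regimes, respectively. In the middle regime, restarting from the best past policy makes the total polynomial in $K$.

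## 1 Introduction

A Markov decision process (MDP) with unknown transitions is often solved many times as data accumulate. For example, a robot is deployed, its model is revised, and its policy is retrained from the previous one. Such warm starts should save work, but each revision can undo earlier progress. This paper asks how much progress can be undone in total.

Wang, Lin and Zhou (2025) minimize a coherent risk of the loss under the Bayesian posterior, using warm-started policy gradient. Their Theorem 6 keeps the gradient below $\epsilon$ with $\Theta(L(E_{i-1}+D_i)\epsilon^{-2})$ iterations in episode $i$. Here $D_i$ and $E_i$ are the uniform errors of the Bayesian objective and its gradient relative to the true environment. The proof uses posterior consistency and hidden convexity. Even if these errors decay like $i^{-1/2}$, the budgets sum to order $\sqrt N\epsilon^{-2}$, with a model-dependent constant.

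Other analyses of changing objectives also control the size of the changes. Liu, Lin and Zhou (2024) obtain rates for risk-neutral Bayesian gradient descent over a finite parameter set. Tracking bounds in time-varying optimization depend on a measure of drift (Dall'Anese et al., 2020; Cutler et al., 2023). Nguyen (2026) studies lifetime adjustment costs of Bayesian decisions under strong convexity. We assume no drift bound, convexity or consistency. The answer then depends on how the risk measure treats mixtures.

That property has a long history. A concave functional of the posterior decreases in expectation (DeGroot, 1962), a fact used in sequential design by Bect et al. (2019). Acciaio and Svindland (2013) study concavity of risk measures on distributions. Weber (2006) relates mixture convexity of acceptance and rejection sets to dynamic consistency. Green (1987) shows that preferences violating a similar condition admit money pumps, and our third regime builds on that idea. Benyamine et al. (2026) classify risk measures by a different criterion, compatibility with dynamic programming. To our knowledge, the consequences of mixture properties for iteration complexity have not been determined before.

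Our contributions are as follows. (1) For concave risk measures, including CVaR, we show that $9L\Delta/\epsilon^2$ updates suffice in expectation for all episodes together. (2) We prove that for every other risk measure in our class, warm starts save at most a constant factor in the worst case, for exponentially many episodes or forever. Quasi-concavity decides which. (3) We show that keeping past policies removes the exponential cost. We also show that quasi-concavity is necessary and sufficient for some algorithm to stay near-optimal with a bounded expected number of policy changes.

## 2 Problem Formulation

Consider a finite discounted MDP with kernel $P_\theta$, where $\theta$ is drawn from a prior $\mu_0$. A policy $\pi_\alpha$, $\alpha\in\mathbb R^d$, has loss $C(\alpha,\theta)$. This may be its expected discounted cost or a general function of its occupancy measure.

In episode $i=1,\dots,N$, the agent collects data, possibly by deploying $\pi_{\alpha_{i-1}}$, and then computes $\alpha_i$. The initial point $\alpha_0$ is part of the problem. Let $\mathcal F_i$ be generated by the first $i$ data sets and the algorithm's internal randomness, which is independent of $\theta$. The posterior $\mu_i$ is the law of $\theta$ given $\mathcal F_i$, and the objective is
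$$G_i(\alpha)=\rho_{\theta\sim\mu_i}\big(C(\alpha,\theta)\big).$$
All expectations include the draw of $\theta$ from the prior.

**Assumption 2.1.** The risk measure $\rho$, defined on bounded random variables, is law-invariant and coherent: it is monotone, subadditive, positively homogeneous and translation equivariant. Moreover, $\rho(Z)\le B\|Z\|_p$ for some $p\in[1,\infty)$ and $B\ge1$.

The last condition is the bound $\|\xi\|_q\le B_q$ on the risk envelope in Definition 3.1 of Wang et al. (2025).

**Assumption 2.2.** The loss takes values in an interval of length $\Delta$. Almost surely, each $G_i$ has an $L$-Lipschitz gradient.

Write $\rho(\nu)$ for the risk of a random variable with law $\nu$.

**Definition 2.1.** The risk measure is *concave* if
$$\rho((1-t)\nu_0+t\nu_1)\ge(1-t)\rho(\nu_0)+t\rho(\nu_1)$$
for all compactly supported laws $\nu_0,\nu_1$ and all $t\in[0,1]$. It is *quasi-concave* if the left side is always at least $\min\{\rho(\nu_0),\rho(\nu_1)\}$.

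These terms refer to mixing laws. As a function of the random variable, $\rho$ is always convex.

## 3 Policy Gradient Algorithm

### 3.1 Preliminaries

**Definition 3.1.** A *warm-started gradient method* begins episode $i$ at $\alpha_{i-1}$ and reaches $\alpha_i$ by $t_i\ge0$ updates
$$\alpha\leftarrow\alpha-s\widehat g,\qquad 0<s\le1/L,\qquad\|\widehat g-\nabla G_i(\alpha)\|\le\epsilon/4 .$$
The step sizes, the estimates and $t_i$ may be any $\mathcal F_i$-measurable choices. The method is *admissible* if $\mathbb E\|\nabla G_i(\alpha_i)\|\le\epsilon$ for $i=1,\dots,N$.

Algorithm 2 of Wang et al. (2025) passes a randomly chosen iterate to the next episode, which amounts to stopping at that iterate. With this gradient accuracy and an inactive projection, it fits the definition under any budget schedule. Admissibility is the gradient guarantee of their Theorem 6.

Let $T=\sum_{i=1}^Nt_i$ and $K=L\Delta/\epsilon^2$. We study
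$$\mathcal T_\rho(K,N)=\sup_{\text{problems satisfying Assumption 2.2}}\ \ \inf_{\text{admissible methods}}\mathbb E[T].$$
The supremum ranges over problems of all sizes. Rescaling the costs and $\alpha$ shows that it depends on $L,\Delta,\epsilon$ only through $K$.

### 3.2 Full Algorithm

The upper bounds use a stopping test in place of a budget.

**Algorithm 1.** In episode $i$, update the posterior and set $\alpha=\alpha_{i-1}$. Then repeat:

1. Compute $\widehat g$ with $\|\widehat g-\nabla G_i(\alpha)\|\le\epsilon/4$.
2. If $\|\widehat g\|\le3\epsilon/4$, set $\alpha_i=\alpha$ and end the episode.
3. Otherwise set $\alpha\leftarrow\alpha-\widehat g/(2L)$.

The algorithm computes $T+N$ gradient estimates.

**Lemma 3.1.** Each update of Algorithm 1 lowers $G_i$ by at least $\epsilon^2/(9L)$, and $\|\nabla G_i(\alpha_i)\|\le\epsilon$ in every episode.

## 4 Convergence Analysis

We first give upper bounds, then show that they are tight, and finally consider algorithms that are not warm-started. Assumptions 2.1 and 2.2 hold throughout. All proofs are in Appendix A.

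### 4.1 Upper Bounds

A *$\delta$-descent rule* is any adapted procedure that begins episode $i$ at $\alpha_{i-1}$ and lowers $G_i$ by at least $\delta$ with each update.

**Theorem 1 (Total number of updates).** Let $\kappa=\Delta/\delta$. Every $\delta$-descent rule has $T\le\kappa N$. In addition:

(a) If $\rho$ is concave, then $\mathbb E[T]\le\kappa$.

(b) If $\rho$ is quasi-concave, then $\mathbb E[T]\le\kappa(2B^p)^{\kappa+1}$.

For Algorithm 1, $\kappa=9K$. Part (a) therefore replaces the sum of the budgets of Wang et al. (2025) by $9K$. Their global error bound $\mathcal O(\epsilon+E_N)$ carries over under their additional assumptions, because it uses the iterates only through stationarity in the last episode.

The same argument handles fixed budgets and sampled gradients.

**Corollary 1 (Fixed budgets).** Let $\rho$ be concave. In episode $i$, take a prescribed number $t_i$ of steps of size $1/(2L)$, from iterates $\alpha_{i,0},\dots,\alpha_{i,t_i-1}$, and pass on the resulting point. If every gradient estimate has mean squared error at most $\sigma_\xi/r$, then
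$$\frac1T\sum_{i=1}^N\sum_{j<t_i}\mathbb E\|\nabla G_i(\alpha_{i,j})\|^2\le\frac{4L\Delta}{T}+\frac{\sigma_\xi}{r}.$$

Thus the fixed-posterior rate $\mathcal O(T^{-1/2}+r^{-1/2})$ of Wang et al. (2025) holds even if the posterior changes after every step.

### 4.2 Lower Bounds

**Theorem 2 (Trichotomy).** There are constants $c,K_0>0$, depending only on $\rho$, such that the following hold for all $K\ge K_0$ and $N\ge1$.

(i) If $\rho$ is concave, then
$$cK\le\mathcal T_\rho(K,N)\le9K.$$

(ii) If $\rho$ is quasi-concave but not concave, then
$$cK\min\{N,e^{cK}\}\le\mathcal T_\rho(K,N)\le9K\min\{N,(2B^p)^{9K+1}\}.$$

(iii) If $\rho$ is not quasi-concave, then
$$cKN\le\mathcal T_\rho(K,N)\le9KN.$$

The lower bounds hold even when the loss is the expected discounted cost and each data set is one transition generated by the deployed policy.

The order $K$ for a single objective is classical (Carmon et al., 2020). The content of Theorem 2 is the dependence on $N$ and $\rho$.

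The lower bound rests on a betting argument. If concavity fails, there is a loss whose risk rises on average when a signal is observed. We place a copy of this loss at each local minimum. Deploying the policy reveals the signal, which tilts the objective and sends the method to a new local minimum. On average, the rise in risk pays for the descent. Stakes that shrink as the objective falls keep this process within a bounded range for exponentially long. If quasi-concavity also fails, the risk rises surely, and the process never ends.

The hard instances use a specially designed policy parameterization, of dimension $N$ in (iii) and at most $2^N$ in (ii). We do not require them to satisfy the consistency and hidden convexity assumptions of Wang et al. (2025).

### 4.3 Beyond Warm Starts

The exponential cost in (ii) comes from discarding old policies.

**Theorem 3 (Restarting from the best past policy).** Let $\rho$ be quasi-concave. Modify Algorithm 1 so that episode $i$ begins at a minimizer of $G_i$ over $\{\alpha_0,\dots,\alpha_{i-1}\}$. Then, for every $N$,
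$$\mathbb E[T]\le18K(18BK)^p.$$

Here $T$ still counts gradient updates. The restart also evaluates $G_i$ at the stored policies.

In regime (iii), a related obstruction applies to every algorithm. Call $\alpha$ *$\delta$-optimal* in episode $i$ if $G_i(\alpha)\le\inf G_i+\delta$.

**Theorem 4 (Policy changes).** If $\rho$ is quasi-concave, a $\delta$-optimal policy can be maintained with an expected number of changes bounded in terms of $B$, $p$ and $\Delta/\delta$ alone. If $\rho$ is not quasi-concave, there is $c>0$ with the following property. For every $N$, there is a problem in which, almost surely, no policy is $c\Delta$-optimal in two different episodes.

## 5 Examples of Risk Measures

**Proposition 5.1.** The following risk measures satisfy Assumption 2.1 and lie in the indicated regimes.

| Risk measure | Definition of $\rho(Z)$ | Regime | $\sup_N\mathcal T_\rho(K,N)$ |
|---|---|---|---|
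| CVaR, $0\le\beta<1$ | $\min_y\{y+\mathbb E(Z-y)_+/(1-\beta)\}$ | (i) | $\Theta(K)$ |
| Expectile, $\omega>1$ | the root $y$ of $\omega\mathbb E(Z-y)_+=\mathbb E(y-Z)_+$ | (ii) | $e^{\Theta(K)}$ |
| Mean-upper-semideviation, $0<\beta\le1$, $1\le p<\infty$ | $\mathbb EZ+\beta\Vert(Z-\mathbb EZ)_+\Vert_p$ | (iii) | $\infty$ |

The first and last rows are Examples 3 and 4 of Wang et al. (2025). Their analysis treats the two alike, yet they lie at opposite ends of the trichotomy. For expectiles, Theorem 3 reduces the number of updates from $e^{\Theta(K)}$ to $\mathcal O(K^2)$.

## 6 Conclusions

Warm-started policy gradient handles any number of posterior updates at the cost of one optimization exactly when the risk measure is concave under mixing. Its total cost is uniformly bounded exactly when the risk measure is quasi-concave. These statements are worst-case over problems and averaged over the prior. We leave open how far hidden convexity lowers the cost in regimes (ii) and (iii), and the cost of first-order stationarity in regime (iii) for arbitrary algorithms.

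## Appendix A. Proof Details

### A.1 Proof of Lemma 3.1

The stopping test gives $\|\nabla G_i(\alpha_i)\|\le3\epsilon/4+\epsilon/4$. At an update, the gradient error is at most $\|\widehat g\|/3$, so $\langle\nabla G_i(\alpha),\widehat g\rangle\ge\frac23\|\widehat g\|^2$. By smoothness, the decrease is at least
$$\Big(\frac1{3L}-\frac1{8L}\Big)\|\widehat g\|^2\ge\frac{15\epsilon^2}{128L}\ge\frac{\epsilon^2}{9L}.\qquad\square$$

### A.2 Proofs of Theorem 1, Corollary 1 and Theorem 3

Translate the loss so that $0\le C\le\Delta$, and hence $0\le G_i\le\Delta$. For a stopping time $\tau\le N$, let $\rho_\tau(Z)$ be the risk of the conditional law of $Z$ given $\mathcal F_\tau$. It satisfies Assumption 2.1 conditionally.

**Lemma A.1.** Let $\tau\le\tau'\le N$ be stopping times, and put $Y=G_{\tau'}(\alpha_\tau)-G_\tau(\alpha_\tau)$.

(a) If $\rho$ is concave, then $\mathbb E[Y\mid\mathcal F_\tau]\le0$.

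(b) If $\rho$ is quasi-concave, then $\rho_\tau(-Y)\ge0$, and $\mathbb E[e^{-\lambda Y}\mid\mathcal F_\tau]\ge B^{-p}$ for every $\lambda>0$.

*Proof.* Subadditivity gives $|\rho(Z)-\rho(Z')|\le B\|Z-Z'\|_p$. Hence $\rho$ is weakly continuous on laws supported in a fixed compact interval. Averages of independent copies of a random law converge weakly to its mean. The inequalities of Definition 2.1 therefore extend from finite mixtures to arbitrary ones.

The conditional law of a variable given $\mathcal F_\tau$ is the mixture of its conditional laws given $\mathcal F_{\tau'}$. Applying this to $C(\alpha_\tau,\theta)$ proves (a).

For (b), let $Z=C(\alpha_\tau,\theta)-G_{\tau'}(\alpha_\tau)$. Since $\rho_{\tau'}(Z)=0$, quasi-concavity and subadditivity give
$$0\le\rho_\tau(Z)\le\rho_\tau\big(C(\alpha_\tau,\theta)-G_\tau(\alpha_\tau)\big)+\rho_\tau(-Y)=\rho_\tau(-Y).$$
Using $e^x\ge1+x$, we conclude that
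$$B\,\mathbb E[e^{-\lambda Y}\mid\mathcal F_\tau]^{1/p}\ge\rho_\tau(e^{-\lambda Y/p})\ge1+\tfrac\lambda p\rho_\tau(-Y)\ge1.\qquad\square$$

**Proof of Theorem 1.** Each episode has at most $\kappa$ updates, so $T\le\kappa N$. If $\rho$ is concave, Lemma A.1(a) gives
$$\delta\,\mathbb Et_i\le\mathbb EG_i(\alpha_{i-1})-\mathbb EG_i(\alpha_i)\le\mathbb EG_{i-1}(\alpha_{i-1})-\mathbb EG_i(\alpha_i).$$
Summing over $i$ proves (a).

For (b), set $\tau_0=0$ and $I_0=1$. Let $\tau_{k+1}$ be the first episode after $\tau_k$ that contains an update, and set $I_{k+1}=1$. If there is none, set $\tau_{k+1}=N$ and $I_{k+1}=0$. Put $A=2B^p$, choose $\lambda$ with $e^{\lambda\delta}=A$, and define
$$U_k=e^{-\lambda G_{\tau_k}(\alpha_{\tau_k})},\qquad U_k'=e^{-\lambda G_{\tau_{k+1}}(\alpha_{\tau_k})}.$$
Both lie in $[A^{-\kappa},1]$. Lemma A.1(b) gives $A\,\mathbb E[U_k'\mid\mathcal F_{\tau_k}]\ge2U_k$. If $I_{k+1}=1$, then episode $\tau_{k+1}$ begins at $\alpha_{\tau_k}$, so $U_{k+1}\ge AU_k'$. Since $I_k$ is $\mathcal F_{\tau_k}$-measurable,
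$$2\,\mathbb E[U_kI_k]\le A\,\mathbb E[U_k'I_k]\le\mathbb E[U_{k+1}I_{k+1}]+A\,\mathbb E[I_k-I_{k+1}].$$
The finite sum $S=\sum_{k\ge0}\mathbb E[U_kI_k]$ thus satisfies $2S\le S+A$. It follows that $\sum_k\mathbb EI_k\le A^{\kappa+1}$. Multiplying by $\kappa$ proves (b). $\square$

**Proof of Corollary 1.** For $s\le1/L$, smoothness gives
$$G_i(\alpha-s\widehat g)\le G_i(\alpha)-\tfrac s2\|\nabla G_i(\alpha)\|^2+\tfrac s2\|\widehat g-\nabla G_i(\alpha)\|^2.$$
Take $s=1/(2L)$ and sum over all steps. As in Theorem 1(a), the total expected decrease is at most $\Delta$. $\square$

**Proof of Theorem 3.** Let $\delta=\epsilon^2/(9L)$. Consider the intervals $[y,y+\delta/2]\subset[0,\Delta]$ with $y\in\frac\delta2\mathbb Z$. There are at most $18K$ of them. Each update moves the objective down across one of these intervals, and no interval is crossed twice in one episode.

Fix an interval and an index $k$. Let $\tau$ and $\tau'$ be the episodes of its $k$-th and $(k+1)$-th crossings, each set to $N$ if that crossing does not occur. Work on the event that the $k$-th crossing occurs, so that $G_\tau(\alpha_\tau)\le y$. Let $\mathcal D$ be the event that there is no further crossing.

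Off $\mathcal D$, the restart rule implies $G_{\tau'}(\alpha_\tau)\ge y+\delta/2$, so $Y\ge\delta/2$. On $\mathcal D$ we have $Y\ge-y$. Thus $-Y\le-\delta/2+\Delta\mathbf 1_{\mathcal D}$, and Lemma A.1(b) yields
$$0\le\rho_\tau(-Y)\le-\delta/2+B\Delta\,\mathbb P(\mathcal D\mid\mathcal F_\tau)^{1/p}.$$
Each crossing is therefore the last with conditional probability at least $(18BK)^{-p}$. The expected number of crossings of each interval is at most $(18BK)^p$. $\square$

### A.3 Proof of Theorem 2

The upper bounds follow from Lemma 3.1 and Theorem 1. For the lower bounds, take $\epsilon=1/4$ and a large parameter $H$. We construct problems in which $L$ and $\Delta/H$ are constants, so that $K$ is a constant multiple of $H$. All constants, including those in $\mathcal O(\cdot)$ and $\Omega(\cdot)$, depend only on $\rho$.

First take $d=1$, $\alpha_0=0$ and a known loss. Its derivative is $-1$ on $[0,H]$, zero outside $[-1,H+1]$, and linear in between. A policy that mixes a costly action with a free one realizes this loss, with $L=1$ and $\Delta=H+1$. An admissible method must leave $[0,H]$ in the first episode with probability at least $3/4$. Each step from this interval moves right by at most $17/16$, so $\mathbb E[T]=\Omega(K)$. This proves (i), and also (ii) and (iii) for $N<20$.

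From now on, $N\ge20$ and $\rho$ is not concave.

#### Step 1: A favorable bet

**Lemma A.2.** There are a signal $\sigma\in\{0,1\}$ and a bounded variable $X$ with $\rho(X)=0$ such that $z=\rho(X\mid\sigma)$ satisfies $|z|\le1$ and $\mathbb Ez>0$. If $\rho$ is not quasi-concave, we can take $z\equiv1$. Otherwise we can take $z$ to have one positive and one negative value.

*Proof.* For laws $\nu_0,\nu_1$, the function $\phi(t)=\rho((1-t)\nu_0+t\nu_1)$ is continuous.

If quasi-concavity fails, choose the laws and $t$ so that $\phi(t)<\min\{\phi(0),\phi(1)\}$. Translate the riskier law down until $\phi(0)=\phi(1)$. By monotonicity, $\phi(t)$ does not increase.

Otherwise, choose the laws and $t\in(0,1)$ so that $\phi(t)$ is strictly below the chord of $\phi$. After relabeling and a small translation, $\phi(0)<\phi(1)$. If $\phi(t)\le\phi(0)$, let $t^*\in[t,1)$ be the last point with $\phi(t^*)\le\phi(0)$, and replace $t$ by a point slightly to its right. Then $\phi(0)<\phi(t)<\phi(1)$, and $\phi(t)$ is still strictly below the chord.

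In both cases, let $\mathbb P(\sigma=1)=t$ and $X\mid\sigma\sim\nu_\sigma$. Subtract $\phi(t)$ from $X$ and rescale. $\square$

Let $(\sigma_j,X_j)$, $j=1,\dots,N$, be independent copies, with conditional risks $z_j$. These pairs form the parameter $\theta$.

#### Step 2: Choosing the stakes

Set
$$\eta=\frac{\mathbb Ez}3,\qquad f=\frac\eta8,\qquad m=\frac2{\min|z|},\qquad h_0=\frac{100m^2}\eta,$$
and assume $H\ge2h_0$. Define the stake at level $V$ and the next level by
$$h(V)=h_0+f\cdot(V-H/2)_+,\qquad\Phi(V,z)=\min\{H,\ V+(z-\eta)h(V)\}.$$
Let $V_0=H$ and $V_j=\Phi(V_{j-1},z_j)$.

**Lemma A.3.** There is $c_1>0$ such that, for every $j$,
$$\mathbb P(V_j\le0)\le e^{-c_1H},\qquad\mathbb P\big(h(V_j)<c_1H\big)\le1/80.$$
If $z\equiv1$, then $V_j\equiv H$.

*Proof.* Let $\psi(V)=\int_V^Hdv/h(v)$. The function $h$ is $f$-Lipschitz, so $|h(V)/h(v)-1|\le4f$ whenever $|v-V|\le2h(V)$. Since $|z-\eta|\le2$ and $8f=\eta$,
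$$\psi(V_j)\le\big(\psi(V_{j-1})+2\eta-z_j\big)_+.$$
We now apply the standard exponential bound for a reflected random walk. Iterating gives
$$\psi(V_j)\le\max_{0\le k\le j}\sum_{l=j-k+1}^j(2\eta-z_l).$$
The summands are independent and bounded, with mean $-\eta$. Choose $\lambda>0$ with $\mathbb Ee^{\lambda(2\eta-z)}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\psi(V_j)\ge x)\le e^{-\lambda x}$.

If $V\le0$, then $\psi(V)\ge H/(2h_0)$, which gives the first bound. For $V\le H$, we have $\log(h(H)/h(V))\le f\psi(V)$. Hence $h(V)\ge\frac{fH}2e^{-f\psi(V)}$, which gives the second. The last claim follows from $\eta<1$. $\square$

#### Step 3: A tree of local minima

We define the loss on a union of tubes and then extend it, a device also used by Du et al. (2017).

*The tree.* Nodes are finite sequences of possible values of $z$. The root has level $H$, and the child $vz$ of $v$ has level $V_{vz}=\Phi(V_v,z)$. A node is *internal*, and has children, if its depth $|v|$ is less than $N$ and $V_v>0$. Put $h_v=h(V_v)$ and $R_v=\eta h_v/(20m)$. The definitions give
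$$-2h_0\le V_v\le H,\qquad h_v\le H,\qquad h_{vz}\le2h_v,\qquad R_v\ge5m\ge10.$$

For the edge from $v$ to $w=vz$, define
$$D_w=V_v+zh_v-V_w,\qquad k_w=|z|m-1,\qquad\ell_w=\frac{D_w}{k_w}+\frac{k_w^2-1}{2k_w}.$$
Then $\eta h_v\le D_w\le h_v$ and $1\le k_w\le m-1$. Consequently,
$$10\max\{R_v,R_w\}\le\eta h_v/m\le\ell_w\le2H.\tag{1}$$

Give each internal node its own coordinate vector $\mathbf e_v$. Place the root at $0$, and put $x_w=x_v+\ell_wu_w$ with $u_w=\operatorname{sign}(z)\mathbf e_v$. The segments of a tree path are pairwise orthogonal, except that sibling edges are collinear and are traversed in the same direction. For points $x,x'$ of the embedded tree, it follows that
$$\|x-x'\|^2\ge\sum_{\text{segments of the path from }x\text{ to }x'}(\text{length})^2.\tag{2}$$
By (1) and (2), every other node and every edge not incident to $v$ is at least $10R_v$ away from $x_v$. Edges without a common node are at least $100$ apart.

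*The bumps.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For internal $v$, let
$$b_v(x)=\big(h_v-m\langle x-x_v,\mathbf e_v\rangle\big)\,\chi\big(\|x-x_v\|/R_v\big).$$
These functions have disjoint supports and satisfy $0\le b_v\le2H$. Their gradients and Hessians have norm $\mathcal O(1)$, because $h_v/R_v$ is constant.

*The tubes.* The tube of the edge from $v$ to $w=vz$ is
$$Q_w=\{x_v+tu_w+y:\ -1\le t\le\ell_w+1,\ y\perp u_w,\ \|y\|\le1\}.$$
It is convex and contains the unit balls around $x_v$ and $x_w$. Define a profile by $\Gamma_w(0)=V_v+zh_v$ and
$$\Gamma_w'(t)=\begin{cases}t-k_w-1,&-1\le t\le1,\\ \max\{-k_w,\ t-\ell_w\},&1\le t\le\ell_w+1.\end{cases}$$
This derivative is continuous and $1$-Lipschitz, and
$$-(m+1)\le\Gamma_w'(t)\le-1\ \text{ for }t\le\ell_w-1,\qquad\Gamma_w'(t)=t-\ell_w\ \text{ for }|t-\ell_w|\le1.\tag{3}$$
Integration gives $\Gamma_w(0)-\Gamma_w(\ell_w)=k_w\ell_w-(k_w^2-1)/2=D_w$, so $\Gamma_w(\ell_w)=V_w$. On $Q_w$, set
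$$a_w(x)=\Gamma_w(t)+\tfrac12\|y\|^2-zb_v(x).$$

**Lemma A.4.** There is a function $a$ on $\mathbb R^d$ that agrees with each $a_w$ on $Q_w$, in value and gradient. It satisfies $|a|=\mathcal O(H)$, and its gradient is $\mathcal O(1)$-Lipschitz.

*Proof.* We use the following extension theorem (Wells, 1973; Azagra et al., 2018, Section 1 and Theorem 3.4). Suppose that a function $a$ and a vector field $g$ on a subset of $\mathbb R^d$ satisfy
$$|a(x)-a(x')-\langle g(x'),x-x'\rangle|\le M\|x-x'\|^2,\qquad\|g(x)-g(x')\|\le M\|x-x'\|.\tag{4}$$
Then $a$ extends to $\mathbb R^d$ with gradient $g$ on that subset. The Lipschitz constant of the extended gradient is at most an absolute constant times $M$.

For $|t|\le1$, we have $zb_v=zh_v-(k_w+1)t$, and hence $a_w=V_v+\frac12\|x-x_v\|^2$. For $|t-\ell_w|\le1$, we have $b_v=0$, and hence $a_w=V_w+\frac12\|x-x_w\|^2$. Two tubes meet only in these end regions at a common node. The $a_w$ and their gradients therefore define a single pair $(a,g)$ on $Q=\bigcup_wQ_w$. On each tube, $|a|=\mathcal O(H)$, $\|g\|=\mathcal O(1)$, and $g$ is $\mathcal O(1)$-Lipschitz.

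We verify (4) with $M=\mathcal O(1)$. Let $x,x'\in Q$ and $r=\|x-x'\|>0$.

Suppose $r>1$. Each point can be joined to the tree within its tube by a segment of length at most $2$. The two tree points are at most $5r$ apart. All segments of the tree path between them, except possibly the first and last, have length at least $1$. By (2), that path has length at most $10r+25r^2$. Thus $|a(x)-a(x')|=\mathcal O(r^2)$, and boundedness of $g$ gives (4).

Suppose $r\le1$. If the points share a tube, (4) follows from its convexity. Otherwise their tubes have a common node $v$. Measure the axial coordinate of the tube of $x$ from $x_v$, pointing into its edge. This coordinate is at most $1$ at $x'$, so it lies in $[-1,2]$ at $x$, and $\|x-x_v\|\le3$. The point
$$x''=\frac{x+rx_v}{1+r}=\frac1{1+r}x'+\frac r{1+r}\Big(x_v+\frac{x-x'}r\Big)$$
belongs to both tubes. The broken line $x,x'',x'$ has length at most $7r$, and integrating along it gives (4).

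Finally, prescribe $(a,g)=(0,0)$ at all points whose distance from $Q$ is at least $\sqrt H$. Condition (4) still holds with $M=\mathcal O(1)$, so the extension theorem applies. Every remaining point is within $\sqrt H$ of $Q$, and Taylor's inequality gives $|a|=\mathcal O(H)$ there. $\square$

#### Step 4: The MDP

Let $\bar a$ be a constant multiple of $H$ with $\bar a\ge\max\{2H,\sup|a|\}$. The initial state is visited once. Its actions are listed below, for $j=1,\dots,N$. Both sums run over the internal nodes of depth $j-1$.

| Action | Probability under $\pi_\alpha$ | Expected discounted cost |
|---|---|---|
| probe $j$ | $\frac12\sum_v\chi(2\Vert\alpha-x_v\Vert)$ | $0$ |
| bet $j$ | $\sum_vb_v(\alpha)/(8\bar a)$ | $8\bar aX_j$ |
| pay | $(\bar a+a(\alpha))/(8\bar a)$ | $8\bar a$ |
| idle | the remainder | $0$ |

The first three rows have total probability at most $\frac12+\frac18+\frac14$.

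Probe $j$ leads to one of two cost-free absorbing states, according to $\sigma_j$. Every other action has a known, deterministic first transition. After bet $j$, the second transition leads with probabilities $(1\pm X_j/\|X\|_\infty)/2$ to states with known total discounted costs $\pm8\bar a\|X\|_\infty$. Thus
$$C(\alpha,\theta)=\bar a+a(\alpha)+\sum_vb_v(\alpha)X_{|v|+1}.$$

The data in each episode consist of the first transition under the deployed policy. Probe $j$ reveals $\sigma_j$, and the other actions reveal nothing. The pairs $(\sigma_j,X_j)$ therefore remain independent under the posterior. At each $\alpha$, at most one $b_v$ is nonzero, and it is nonnegative. Homogeneity and translation equivariance give
$$G_i=\bar a+a+\sum_{v:\ \sigma_{|v|+1}\text{ observed by episode }i}z_{|v|+1}b_v.\tag{5}$$
Assumption 2.2 holds with a constant $L\ge m+2$ and with $\Delta$ a constant multiple of $H$. We set $\alpha_0=0$.

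#### Step 5: Every warm-started method follows the tree

Before any signal is observed, the gradient on the unit ball around the root is $\alpha$. An update has the form $(1-s)\alpha-se$ with $\|e\|\le1/16$, so it stays in that ball. The only possible probe is probe 1.

Suppose that exactly $\sigma_1,\dots,\sigma_j$ have been observed and the iterate lies in $Q_w$, where $w=(z_1,\dots,z_j)$. By (5), the gradient on this tube is
$$\nabla G_i=\Gamma_w'(t)u_w+y.\tag{6}$$
An update keeps $\|y\|\le1$ by the same calculation as above. For $t\le\ell_w-1$, (3) shows that $t$ increases by a positive amount that is at most $1$. For $|t-\ell_w|\le1$, the update preserves this inequality and changes $t$ by at most $1$. The iterates therefore stay in $Q_w$.

From this tube, the only new signal that can be observed is $\sigma_{j+1}$. This requires $w$ to be internal and the deployed policy to lie in the unit ball around $x_w$. That ball is contained in the next tube.

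By induction, the signals are observed in order and the method follows the corresponding branch. Between observations $j$ and $j+1$, the coordinate $t$ moves from at most $1$ to at least $\ell_w-1$. By (1), the number of updates in this period is at least
$$\ell_w-2\ge\frac{\eta\,h(V_{j-1})}{2m}.\tag{7}$$

#### Step 6: Counting updates

Assume first that $z\equiv1$ or $N\le e^{c_1H}/40$. By Lemma A.3, with probability at least $39/40$, all nodes of depth less than $N$ on the random branch are internal.

Admissibility and Markov's inequality give $\|\nabla G_{i-1}(\alpha_{i-1})\|\le1/2$ with probability at least $1/2$. For $i=1$, this gradient is zero. By (3) and (6), on this event $\alpha_{i-1}$ is within $1/2$ of the node given by the signals observed so far. That node has depth less than $N$. If it is internal, episode $i$ reveals a new signal with conditional probability $1/2$.

The number $J\le N$ of observed signals therefore satisfies
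$$\mathbb EJ\ge\frac N2\Big(\frac12-\frac1{40}\Big)\ge\frac N5,\qquad\text{and hence}\qquad\mathbb P(J\ge N/10)\ge\frac1{10}.$$

Let $n=\lceil N/10\rceil-1\ge N/20$. By Lemma A.3 and Markov's inequality, with probability at least $39/40$, at least half of $h(V_0),\dots,h(V_{n-1})$ are at least $c_1H$. This event and $\{J\ge n+1\}$ occur together with probability at least $1/20$. Then (7) gives
$$\mathbb E[T]\ge\frac1{20}\cdot\frac n2\cdot\frac{\eta c_1H}{2m}=\Omega(KN).$$

This proves (iii), and (ii) for $N\le e^{c_1H}/40$. For larger $N$ in (ii), use the problem built for $\lfloor e^{c_1H}/40\rfloor$ episodes and count only those episodes. $\square$

### A.4 Proof of Theorem 4

Let $\rho$ be quasi-concave. Keep the policy while it is $\delta$-optimal. Otherwise, switch to the first $\delta/2$-optimal point of a fixed countable dense set. This is a $\delta/2$-descent rule, so Theorem 1(b) applies.

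Now suppose that $\rho$ is not quasi-concave. Take independent copies $(\sigma_j,X_j)$ from Lemma A.2 with $z\equiv1$, and independent uniform labels $U_j\in\{1,\dots,M\}$. For $\alpha\in\mathbb R$, define
$$Z_{jk}=\mathbf 1\{U_j=k\}(X_j-1),\qquad C(\alpha,\theta)=\sum_{j=1}^N\sum_{k=1}^M\chi\big(|\alpha-5(jM+k)|\big)Z_{jk}.$$
Betting actions as in Step 4 realize this loss, with $\Delta=2\|X-1\|_\infty$. Let the data of episode $i$ be transitions from auxiliary states that reveal $U_i$ and, for $i\ge2$, $\sigma_{i-1}$. The bumps are disjoint, so $G_i$ is obtained by replacing each $Z_{jk}$ with $\rho_i(Z_{jk})$. These risks are as follows.

- For $j<i$, the risk is $0$.
- For $j=i$, it is $-\mathbf 1\{U_i=k\}$.
- For $j>i$, it is at least $-B\Delta M^{-1/p}$, which exceeds $-1/4$ for large $M$.

Thus $\inf G_i=-1$, and every $1/2$-optimal point lies in bump $(i,U_i)$. These bumps are disjoint for different $i$. The claim follows with $c=1/(4\|X-1\|_\infty)$. $\square$

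### A.5 Proof of Proposition 5.1

Coherence is known for all three families (Shapiro et al., 2021; Bellini et al., 2014). The norm bound holds with $(p,B)=(1,1/(1-\beta))$, $(1,\omega)$ and $(p,3)$, respectively.

*CVaR.* It is a minimum of affine functions of the law, so it is concave.

*Expectiles.* The condition $\rho(Z)\ge y$ is equivalent to $\omega\mathbb E(Z-y)_+\ge\mathbb E(y-Z)_+$. This is linear in the law, so $\rho$ is quasi-concave.

Let $Z_t$ equal $1/(\omega t)$ with probability $t$, and $-1/(1-t)$ otherwise. For $y$ near $0$,
$$\omega\mathbb E(Z_t-y)_+-\mathbb E(y-Z_t)_+=-w_ty,\qquad w_t=\omega t+1-t.$$
For small $s>0$, the variables $Z_{3/4}-s$ and $Z_{1/4}+s$ have risks $-s$ and $s$. The risk $y$ of their equal mixture solves $w_{3/4}(y+s)+w_{1/4}(y-s)=0$. Since $w_{3/4}>w_{1/4}$, it is negative, and concavity fails.

*Mean-upper-semideviation.* Let $Z_t$ be the centered two-point variable that equals $t^{-1/p}$ with probability $t$, so that $\|(Z_t)_+\|_p=1$. Fix $0<t<t'<1$ and a small $s>0$. The variables
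$$\beta s+(1-s)Z_t\qquad\text{and}\qquad-\beta s+(1+s)Z_{t'}$$
both have risk $\beta$. Their equal mixture has mean zero. The $p$-th moment of its positive part is
$$\tfrac12\big(1-s+\beta st^{1/p}\big)^p+\tfrac12\big(1+s-\beta s(t')^{1/p}\big)^p=1-\tfrac{p\beta s}2\big((t')^{1/p}-t^{1/p}\big)+\mathcal O(s^2)<1.$$
The mixture has risk less than $\beta$, so quasi-concavity fails. $\square$
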